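# Hidden Convexity of Gradient-Dominated Lagrangians for Constrained Reinforcement Learning: One Constraint but Not Two

Claude

*Autonomous unpublished manuscript*

## Abstract

*Constrained Reinforcement Learning* (CRL) looks for a policy that minimizes one expected cost while keeping $U$ others below given thresholds. Global guarantees for policy gradients in this setting often rest on *hidden convexity* or on *gradient domination* of every Lagrangian. A single smooth function satisfying the Polyak-Łojasiewicz (PL) inequality was recently shown to be convex in disguise. In this paper, we ask whether the same is true of a constrained problem whose Lagrangians are all PL, and we answer sharply in $U$ when their minimizers are unique. With *one* constraint, a single global change of variables makes both costs convex. With *two*, we give an explicit planar problem that is not convex under any reparameterization, Riemannian metric, or geodesic distance, and remains so under small perturbations. An *affine connection* making all costs convex always exists for two constraints, but can fail to exist for three. Finally, we realize the two-constraint example with bounded costs and Gaussian exploration, both action-based and parameter-based.

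## 1 Introduction

Policy optimization in Constrained Markov Decision Processes (CMDPs, Altman, 1999) is non-convex, yet gradient methods can often be shown to solve it globally. One explanation is *hidden convexity*: the objective and the constraints become convex after a common change of variables, such as the passage to occupancy measures (Zhang et al., 2020; Fatkhullin et al., 2025; Wolf et al., 2026).

Montenegro et al. (2024) offer a different explanation. Their analysis of the primal-dual algorithm `C-PG` asks the Lagrangian to be *gradient dominated for every value of the multipliers*, and gives its best rates in the Polyak-Łojasiewicz (PL) case. Sums of PL functions are generally not PL, so this is a hypothesis on a whole convex set of functions. Hidden convexity is the evident way of producing such sets. Is it the only one?

Without constraints, the answer is essentially yes. Boumal et al. (2026) prove that a smooth PL function on $\mathbb R^d$ is geodesically convex for some Riemannian metric, and is a convex quadratic in suitable coordinates if its minimizer is unique. Applied to a constrained problem, this gives a different geometry for each multiplier. A convex program needs one geometry for all of them.

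**Original Contribution.** We determine how many constraints a common geometry can accommodate.

- In Section 2, we define four notions of convexity in disguise.
- In Section 3, we find the exact threshold of each notion for PL Lagrangians with unique minimizers. A change of variables, or a metric, always exists if and only if $U\le 1$. An affine connection always exists if and only if $U\le2$. A spray exists for every $U$.
- In Section 4, we give a CMDP with two constraints that meets all the assumptions of `C-PG` and is convex in no geodesic distance.

Appendix A reviews earlier work and credits the ideas we borrow. Appendix B contains the proofs.

## 2 Preliminaries

**Notation.** Smooth means $C^\infty$, and $\|\cdot\|$ is the Euclidean norm. We write $\Delta$ for the probability simplex on $\{0,\dots,U\}$. A function on $\mathbb R^d$ is *coercive* if its sublevel sets are compact.

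**Constrained Optimization Problem.** Let $v\in\mathcal V\subseteq\mathbb R^d$ parameterize either a stochastic policy (*action-based* exploration, AB) or a hyperpolicy from which a policy is drawn once per trajectory (*parameter-based* exploration, PB). Let $J_0(v),\dots,J_U(v)$ be the expected cumulative costs. In both cases, the problem and its Lagrangian are

$$\min_{v\in\mathcal V}J_0(v)\ \text{ s.t. }\ J_i(v)\le b_i\ \ (1\le i\le U),\qquad \mathcal L(v,\lambda):=J_0(v)+\sum_{i=1}^U\lambda_i(J_i(v)-b_i).$$

The PL case of Assumption 3.2 of Montenegro et al. (2024), namely $\psi=2$ and $\beta_1=0$ in their notation, requires some $\alpha>0$ such that

$$\|\nabla_v\mathcal L(v,\lambda)\|^2\ge\alpha\Big(\mathcal L(v,\lambda)-\min_{\mathcal V}\mathcal L(\cdot,\lambda)\Big)\tag{1}$$

for all $v\in\mathcal V$ and all $\lambda$ in a bounded set $\Lambda\subset\mathbb R^U_{\ge0}$.

**Hidden and Metric Convexity.** The problem is *hidden convex* if there is a diffeomorphism $\Psi$ from a convex set onto $\mathcal V$ such that every $J_i\circ\Psi$ is convex.

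Given a distance inducing the usual topology of $\mathcal V$, a *segment* is a path $\gamma:[0,1]\to\mathcal V$ with $\operatorname{dist}(\gamma(s),\gamma(s'))=|s-s'|\operatorname{dist}(\gamma(0),\gamma(1))$. The problem is *metrically convex* if, for some such distance, any two points are joined by at least one segment along which all $J_i$ are convex. This includes hidden convexity, and geodesic convexity in complete Riemannian and reversible Finsler metrics.

**Sprays and Connections.** A *spray* is a map $\Gamma:\mathcal V\times\mathbb R^d\to\mathbb R^d$, smooth where $\xi\ne0$, with $\Gamma(v,s\xi)=s^2\Gamma(v,\xi)$ for all real $s$. Its *geodesics* solve $\gamma''+\Gamma(\gamma,\gamma')=0$. The second derivative of a function $J$ along a geodesic with position $v$ and velocity $\xi$ is

$$\operatorname{Hess}^\Gamma J(v,\xi):=\xi^\top\nabla^2J(v)\xi-\langle\nabla J(v),\Gamma(v,\xi)\rangle .$$

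A spray that is quadratic in $\xi$ is an *affine connection*. Every Riemannian metric, and hence every change of variables, defines one.

## 3 The Geometry of Gradient-Dominated Lagrangians

In this section, we normalize the Lagrangians (Section 3.1), state our assumptions (Section 3.2), and present the thresholds (Section 3.3).

### 3.1 Normalized Lagrangians

For $w\in\Delta$, let $L_w:=\sum_iw_iJ_i$. Up to an additive constant, $\mathcal L(\cdot,\lambda)=(1+\|\lambda\|_1)L_w$ with $w\propto(1,\lambda)$. Hence, if all $L_w$ are PL with a common constant, then (1) holds with that constant for every $\lambda\ge0$. Our counterexamples have this property.

### 3.2 Assumptions

**Assumption 3.1** (Well-Posedness)**.** *The set $\mathcal V$ is open and connected, the $J_i$ are smooth, and each $L_w$ has exactly one minimizer $v(w)$. For every compact $K\subset\mathcal V$, the set $\widehat K:=\{v\in\mathcal V: J_i(v)\le\max_KJ_i\text{ for all }i\}$ is compact.*

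**Assumption 3.2** (PL Lagrangians)**.** *For every compact $K\subset\mathcal V$, there is $\alpha_K>0$ such that $\|\nabla L_w\|^2\ge\alpha_K(L_w-\min_{\mathcal V}L_w)$ on $K$ for all $w\in\Delta$.*

**Remark 3.1** (On the Compactness Requirement)**.** *On $\mathbb R^d$, a PL function with a unique minimizer grows at least quadratically (Karimi et al., 2016), so the compactness of $\widehat K$ is then automatic. Bounded costs are covered by taking for $\mathcal V$ a connected, relatively compact region $\{J_i<a_i\text{ for all }i\}$ that contains the minimizers.*

### 3.3 Convexity Analysis

We begin with one constraint, where the two explanations of global convergence coincide.

**Theorem 3.1** (One Constraint)**.** *Let $U=1$ and let Assumption 3.1 hold. Then Assumption 3.2 holds if and only if there is a diffeomorphism $\Psi$ from the open unit ball onto $\mathcal V$ such that $J_0\circ\Psi$ and $J_1\circ\Psi$ have positive definite Hessians everywhere.*

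If (1) is known only for $\lambda\in\Lambda=[0,\bar\lambda]$, the theorem can be applied to the pair $(J_0,J_0+\bar\lambda J_1)$, provided this pair satisfies Assumption 3.1. The min-max problem solved by `C-PG` is then *convex-concave* after one change of the primal variable.

For two constraints, identify $\mathbb R^2$ with the plane $E:=\{x\in\mathbb R^3:x_0+x_1+x_2=0\}$ and read indices modulo 3. For $\varepsilon\in(0,1)$, define

$$u_j:=\varepsilon^{2/3}e^{x_j},\qquad r:=\varepsilon\sum_j\Big(\frac{\varepsilon}{u_j}\Big)^4,\qquad G_j:=u_j+r,\qquad J_i:=-2G_i+4G_{i+1}+G_{i+2}.\tag{2}$$

Note that $u_0u_1u_2=\varepsilon^2$. Let $p_i$ be the point where $u_i=1$ and the other two $u_j$ equal $\varepsilon$.

**Theorem 3.2** (Two Constraints)**.** *The costs (2) satisfy Assumptions 3.1 and 3.2, with a single PL constant on the whole plane. There is $\delta>0$ such that the following hold for every $\varepsilon\le\delta$, every $W\subseteq E$ containing $p_0,p_1,p_2$, and all $\tilde J_i:W\to\mathbb R$ with $|\tilde J_i-J_i|\le\delta$.*

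- *(i) There is no map $\Psi$ from a convex subset of a real vector space onto $W$ for which all $\tilde J_i\circ\Psi$ are convex.*
- *(ii) The costs $\tilde J_i$ are not metrically convex on $W$.*
- *(iii) No smooth Riemannian metric on $E$, complete or not, makes all $J_i$ geodesically convex.*

Three features of this result deserve comment. First, part (i) allows any dimension and asks for neither injectivity nor continuity, so overparameterization does not help. Second, the failure is stable, since $\delta$ does not depend on $\varepsilon$. Third, the reason is geometric. The optimal trade-offs lie close to a tripod with tips $p_0,p_1,p_2$. Convexity forces the route from $p_i$ to $p_{i+1}$ to reach the center after one third of its length. Each leg would then be twice as long as the previous one, all the way around.

This obstruction concerns lengths, and it disappears if we keep geodesics but give up distances. A second obstruction appears with three constraints.

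**Theorem 3.3** (Connections and Sprays)**.** *Under Assumptions 3.1 and 3.2:*

- *(i) for every $U$, there is a spray $\Gamma$ such that $\operatorname{Hess}^\Gamma J_i(v,\xi)>0$ for all $i$, $v$ and $\xi\ne0$, and any two points of $\mathcal V$ are joined by one of its geodesics;*
- *(ii) if $U\le2$, this spray can be chosen to be an affine connection.*

*Moreover, (iii) for every $U\ge3$ and $d\ge2$, there are costs on $\mathbb R^d$ satisfying both assumptions, with Lipschitz gradients and a single PL constant, that no affine connection makes simultaneously convex near the origin.*

By part (i), the set of cost vectors that can be matched or improved upon is convex for every $U$. Thus, the counterexamples are not caused by a duality gap. Table 1 collects the results. Negative entries extend to larger $U$ by repeating a constraint.

| Common geometry | $U\le1$ | $U=2$ | $U\ge3$ |
|---|---|---|---|
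| Change of variables | ✓ | ✗ | ✗ |
| Riemannian metric or geodesic distance | ✓ | ✗ | ✗ |
| Affine connection | ✓ | ✓ | ✗ |
| Spray | ✓ | ✓ | ✓ |

Table 1: Whether every problem satisfying Assumptions 3.1 and 3.2 is convex in a geometry of the given kind.

## 4 Action-based and Parameter-based Instances

In this section, we show that example (2) arises from standard Gaussian exploration. Consider a CMDP with one state, horizon one, and action space $\mathbb R^2$. In the AB case, the action is drawn from $\mathcal N(v,\sigma^2I)$. In the PB case, a parameter $\theta\sim\mathcal N(v,\sigma^2I)$ is drawn and the deterministic policy plays $\theta$. The two cases have the same expected costs.

**Corollary 4.1** (A CMDP with No Convex Disguise)**.** *For every $\sigma>0$, there are costs $c_0,c_1,c_2:\mathbb R^2\to[0,1]$, thresholds $b_1,b_2$, and a closed disc $\mathcal V$ with the following properties. The Lagrangian has a saddle point and satisfies (1) for all $\lambda\ge0$. The expected costs and their gradients are Lipschitz, and the score-function estimators have bounded variance on bounded sets of multipliers. The problem is neither hidden convex nor metrically convex.*

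These properties are Assumptions 3.1–3.4 of Montenegro et al. (2024). From two constraints on, their setting therefore includes problems that no analysis based on hidden or geodesic convexity of the costs can cover.

## 5 Conclusions

In this work, we showed that PL Lagrangians amount to hidden convexity for one constraint, and escape every metric notion of convexity for two. The thresholds in $U$ are exact, but the results have three limits. The positive statements assume unique minimizers. The map $\Psi$ of Theorem 3.1 comes with no distortion bound, so it does not transfer convergence rates. Finally, the metric obstruction for $U=2$ is planar: for $d\ge3$, we rule out changes of variables when $U\ge2$ (Remark B.1) and Riemannian metrics when $U\ge3$, which leaves open Riemannian metrics with $U=2$.

# Appendix

## A Related Works

**Structure of Gradient-Dominated Functions.** The closest work is Boumal et al. (2026). They treat one function and, unlike us, allow non-isolated minimizers. Sontag (2026) extends their normal form to weaker domination conditions, and Thoma et al. (2026) study the connectedness of sublevel sets. For several functions, every stationary point of every nonnegative combination is a global minimizer exactly when the functions are *invex* with a common kernel (Craven and Glover, 1985; Martínez-Legaz, 2009). That characterization is a first-order inequality and supplies no coordinates or metric.

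**Global Guarantees under Constraints.** Fatkhullin et al. (2025) take a common convex reparameterization as a hypothesis, whereas Montenegro et al. (2024, 2025) assume gradient domination of the Lagrangians. We know of no earlier result deriving the first hypothesis from the second, or locating the thresholds of Table 1.

**Borrowed Ideas.** Lemma B.3 is the classical fold normal form along a Pareto curve (cf. Wan, 1975; Hamada et al., 2020). Lemma B.4 adapts the idea of convexifying a function by a rapidly growing rescaling of its values (Fenchel, 1953). Here we rescale time along a common ascent flow instead. The centroid argument for Theorem 3.2(i) resembles the sunflower obstruction of Jeffs (2019). The use of convex functions to produce connecting geodesics goes back to Gordon (1974), and the length-decreasing flow to Sharafutdinov (1977). Theorem 3.3(iii) uses the two bases of the CHSH inequality, and reflects the special behavior of non-simplicial cones under tensor products (Fritz et al., 2017; Aubrun et al., 2021).

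## B Proofs

Throughout, $P:=\{v(w):w\in\Delta\}$.

**Lemma B.1** (Second-Order Form of PL)**.** *Under Assumption 3.1, Assumption 3.2 is equivalent to:*

*(N) for every $w\in\Delta$, the only critical point of $L_w$ is $v(w)$, and $\nabla^2L_w(v(w))\succ0$.*

*In this case, $w\mapsto v(w)$ is smooth and $P$ is compact.*

*Proof.* The argument is standard (cf. Rebjock and Boumal, 2024). Under Assumption 3.2, critical points are minimizers. Let $f:=L_w-\min L_w$, with PL constant $\alpha$ near $v(w)$. Suppose that the Hessian vanishes on a unit vector $\xi$, so that $f(x_t)=o(t^2)$ at $x_t:=v(w)+t\xi$. Minimize $\sqrt f+\frac{\sqrt\alpha}4\|\cdot-x_t\|$ over the closed ball of radius $t/2$ around $x_t$. The value is $o(t)$ at the center and at least $\sqrt\alpha\,t/8$ on the boundary, so the minimum is interior for small $t$. At that point, $f>0$ and $\|\nabla\sqrt f\|\le\sqrt\alpha/4$. But PL gives $\|\nabla\sqrt f\|\ge\sqrt\alpha/2$, a contradiction.

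Conversely, assume (N). The implicit function theorem makes $v(w)$ smooth. Near its compact graph, $\|\nabla L_w(v)\|\ge c\|v-v(w)\|$ and $L_w(v)-\min L_w\le C\|v-v(w)\|^2$, with uniform constants. On the rest of $\Delta\times K$, the gradient norm is bounded away from zero and the gap is bounded. □

**Lemma B.2.** *A smooth coercive function on $\mathbb R^d$ whose critical points all have positive definite Hessians has exactly one critical point.*

*Proof.* Every trajectory of the negative gradient flow is bounded, so it converges to one of the isolated critical points. Their basins are open and partition the connected space $\mathbb R^d$. □

### B.1 One Constraint

A *convex core* consists of a coordinate chart on a neighborhood of $P$ and a quadratic $q$ in these coordinates, with $\nabla^2q\succ0$, such that:

- (a) the ellipsoid $D:=\{q\le0\}$ lies in the chart and contains $P$ in its interior;
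- (b) in the chart, $\nabla^2J_i\succ0$ on $D$ for all $i$;
- (c) at each point of $\partial D$, some vector has positive derivative for $q$ and for all $J_i$.

**Lemma B.3** (Existence of a Core)**.** *If $U=1$, Assumption 3.1 and (N) imply that a convex core exists.*

*Proof.* Let $h:=J_1-J_0$, and let $v_t$ minimize $J_0+th$ for $t\in[0,1]$.

Suppose first that $\nabla h(v_t)=0$ for some $t$. Then $v_t$ is critical for every $L_w$, so $P=\{v_t\}$ and both Hessians are positive definite there. A small ball is a core, with the radial vector in (c).

Otherwise, extend $v_t$ slightly beyond $[0,1]$ as a curve of critical points of $J_0+th$, with Hessians $H_t\succ0$. Then $y_t:=h(v_t)$ satisfies $\dot y_t=-\nabla h^\top H_t^{-1}\nabla h<0$. We may therefore reparameterize the curve as $c(y)$, with $h(c(y))=y$.

Vector bundles over an interval are trivial, so there are linear maps $B(y):\mathbb R^d\to\mathbb R^{d-1}$, smooth in $y$, that are invertible on $\nabla h(c(y))^\perp$. Set

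$$y:=h(v),\qquad z:=B(h(v))\big(v-c(h(v))\big).$$

This map is injective on the compact arc $P$ and has an invertible differential along it. It is thus a chart near $P$, in which $P=[y_1,y_0]\times\{0\}$.

The function $J_0+ty$ has a nondegenerate minimum at $(y_t,0)$. Taylor's formula then gives $J_0=\varphi(y)+z^\top M(y,z)z$, with $M$ smooth and positive definite near $P$. Replacing $z$ by $M^{1/2}z$ gives another chart near $P$, in which

$$J_0=\varphi(y)+\|z\|^2,\qquad J_1=\varphi(y)+y+\|z\|^2 .$$

Moreover, $\varphi'(y_t)=-t$ and $\varphi''>0$ near $[y_1,y_0]$.

Let $\bar y$ be the midpoint of this interval and $q:=(y-\bar y)^2/a^2+\|z\|^2/b^2-1$. If $a$ slightly exceeds $(y_0-y_1)/2$ and $b$ is small, then (a) and (b) hold. For (c), use the vector $(0,z)$ when $z\ne0$. When $z=0$, use $(y-\bar y,0)$, noting that $\varphi'>0$ for $y>y_0$ and $\varphi'<-1$ for $y<y_1$. □

The next lemma holds for any $U$. It squeezes everything outside the core into a thin shell around it.

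**Lemma B.4** (From a Core to Global Convexity)**.** *Suppose that Assumption 3.1 and (N) hold and that a convex core exists. Then there is a diffeomorphism $\Psi$ from an open ellipsoid onto $\mathcal V$ with $\nabla^2(J_i\circ\Psi)\succ0$ for all $i$.*

*Proof.* We identify points near $D$ with their coordinates.

**Part I: a common ascent flow.** Choose $\rho_0>0$ such that the shell $Z:=\{|q|\le\rho_0\}$ lies in the chart, misses $P$, and satisfies (c) at all its points. Outside $P$, condition (N) says that $0\notin\operatorname{conv}\{\nabla J_i\}$, so some vector has positive derivative for all $J_i$.

These conditions on a vector are open and convex. A partition of unity thus gives a smooth vector field $X$ on $\mathcal V\setminus P$ with $XJ_i>0$ everywhere and $Xq>0$ on $Z$. Multiplying by a positive function, we arrange that $Xq=1$ on $Z$, and that $X$ is bounded on $O:=\mathcal V\setminus\{q<-\rho_0\}$ for some complete Riemannian metric on $\mathcal V$.

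Let $\Phi_t$ be its flow. Forward trajectories remain in $O$ and exist for all time. As long as the backward trajectory of $v\in O$ remains in $O$, it lies in the compact set $O\cap\widehat{\{v\}}$, where $XJ_0$ is bounded away from zero. It therefore reaches $\{q=-\rho_0\}$ in finite time. Since $q$ increases in $Z$, each trajectory crosses $\partial D$ exactly once, and transversally. Hence $(x,t)\mapsto\Phi_t(x)$ is a diffeomorphism from $\partial D\times[-\rho_0,\infty)$ onto $O$.

For $v\in Z$, put $\pi(v):=\Phi_{-q(v)}(v)\in\partial D$ and $F^i(v,t):=J_i(\Phi_t(\pi(v)))$. Then $\partial_tF^i>0$ and $J_i(v)=F^i(v,q(v))$.

**Part II: squeezing the flow.** Let $\kappa\ge1$ be a smooth nondecreasing function, equal to $1$ on $(-\infty,0]$, with $R:=\int_0^\infty ds/\kappa(s)\le\rho_0$. For $0\le q(v)<R$, define $t(v)$ by $\int_0^{t(v)}ds/\kappa(s)=q(v)$. Set

$$\Psi(v):=v\ \text{ on }D,\qquad\Psi(v):=\Phi_{t(v)}(\pi(v))\ \text{ on }\{0\le q<R\}.$$

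By Part I, $\Psi$ is a diffeomorphism from $\{q<R\}$ onto $\mathcal V$. On $D$, the claim is (b).

Outside $D$, fix $i$, write $F=F^i$, and let $k:=\kappa'/\kappa$. For a direction $\xi$, put $\beta:=\kappa\langle\nabla q,\xi\rangle$. The second derivative of $J_i\circ\Psi=F(v,t(v))$ along $\xi$ is

$$Q=F_{vv}(\xi,\xi)+2F_{vt}(\xi)\beta+F_{tt}\beta^2+F_t\big(\kappa\,\xi^\top\nabla^2q\,\xi+k\beta^2\big).\tag{3}$$

**Part III: small times.** Let $Q_0$ be expression (3) at the same $(v,t)$, but with $\kappa$ replaced by $1$ and $k$ by $0$. For $v\in\partial D$ and $t=0$, it equals $\xi^\top\nabla^2J_i\,\xi$. By continuity, there are $c>0$ and $t_1\in(0,\rho_0/2]$ such that $Q_0\ge2c\|\xi\|^2$ whenever $0\le q(v)\le t\le t_1$. Note that $q(v)\le t(v)$, because $\kappa\ge1$.

On this range, let $C$ bound the second derivatives of all $F^i$, and let $m>0$ be a lower bound on all $F^i_t$. With $\theta:=1-1/\kappa\in[0,1)$, we obtain

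$$Q\ge Q_0-2C\theta\|\xi\||\beta|-2C\theta\beta^2+km\beta^2\ge c\|\xi\|^2+\Big(km-\theta\big(C^2/c+2C\big)\Big)\beta^2 .$$

Thus $Q$ is positive definite if $\kappa'\ge K_0(\kappa-1)$ on $[0,t_1]$, where $K_0:=(C^2/c+2C)/m$.

**Part IV: large times.** For $t\ge t_1$, let $C(t)$ and $m(t)>0$ be the analogous bounds over $Z\times\{t\}$, which are continuous in $t$. Let $q_0$ be the least eigenvalue of $\nabla^2q$. By (3),

$$Q\ge\big(\kappa\,m(t)q_0-2C(t)\big)\|\xi\|^2+\big(k\,m(t)-2C(t)\big)\beta^2 .$$

This is positive definite once $\kappa(t)$ and $k(t)$ exceed a continuous function $M(t)\ge2$ that does not depend on $\kappa$.

**Part V: choice of $\kappa$.** For $t>0$, take $\kappa(t):=1+\exp(A(t)-1/t)$, with $A$ smooth on $[0,\infty)$. This joins the constant $1$ smoothly at $t=0$, and $\kappa'\ge A'(\kappa-1)$. Require $A'\ge K_0$ everywhere and, for $t\ge t_1$,

$$A'(t)\ge2M(t),\qquad A(t)\ge 1/t_1+\log\max\{M(t),\,2e^t/\rho_0\}.$$

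These requirements can be met: if $a\ge0$ is a smooth nondecreasing majorant of all the lower bounds, take $A(t)=a(t)+\int_0^ta$. For $t\ge t_1$, they give $\kappa\ge M\ge2$ and $k\ge A'/2\ge M$. They also give $R\le t_1+\rho_0/2\le\rho_0$. □

**Proof of Theorem 3.1.** Under Assumption 3.2, apply Lemmas B.1, B.3 and B.4, and map the unit ball affinely onto the ellipsoid. Conversely, given $\Psi$, each $L_w\circ\Psi$ has a positive definite Hessian on a convex set. Its minimizer is therefore its only critical point and is nondegenerate. These properties are invariant under diffeomorphisms, so (N) holds and Lemma B.1 applies. □

### B.2 Two Constraints

We use the following form of the non-planarity of $K_{3,3}$ (van Kampen, 1933): *under any continuous map of the complete bipartite graph $K_{3,3}$ into the plane, two edges with no common vertex have intersecting images.*

**Proof of Theorem 3.2.**

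**Part I: the Lagrangians are PL.** Put $z_j:=3\varepsilon(\varepsilon/u_j)^4$, a positive multiple of $e^{-4x_j}$. Then

$$L_w=\sum_j(a_ju_j+z_j),\qquad a_j:=-2w_j+w_{j+1}+4w_{j+2}.$$

Since $2a_j+a_{j+1}=9w_{j+2}\ge0$, at most one $a_j$ is negative.

At a critical point on $E$, the three partial derivatives $a_ju_j-4z_j$ have a common value $-\mu$. The Hessian is the restriction to $E$ of the diagonal form with entries

$$h_j=a_ju_j+16z_j=20z_j-\mu .$$

If all $a_j\ge0$, it is positive definite. Otherwise, say $a_0<0$. Then $\mu>0$ and $h_0>-\mu$. For $j=1,2$, we have $4z_j\ge\mu$, so $h_j\ge4\mu$. Hence, for $0\ne\xi\in E$,

$$\sum_jh_j\xi_j^2\ge-\mu(\xi_1+\xi_2)^2+4\mu(\xi_1^2+\xi_2^2)\ge2\mu(\xi_1^2+\xi_2^2)>0 .$$

Let $S:=\sum_jz_j$, which is coercive on $E$. For each $i$, we have $S\ge2\sqrt{z_{i+1}z_{i+2}}=6\varepsilon u_i^2$. For fixed $\varepsilon$, this gives $L_w=S+O(\sqrt S)$, uniformly in $w$. So $L_w$ is coercive, and Lemmas B.2 and B.1 yield both assumptions.

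The largest $z_j$ is at least $S/3$, while the smallest is bounded because some $x_j\ge0$. Two partial derivatives of $L_w$ therefore differ by at least $4S/3-O(\sqrt S)$. Outside a fixed compact set, $\|\nabla L_w\|^2$ is thus at least a constant times $S^2$, and exceeds $L_w-\min L_w$. Hence one PL constant works on all of $E$.

**Part II: the tripod.** Suppose that (i) fails along a sequence $\delta\to0$, or that (ii) does. All objects below depend on the term of the sequence. We write $\approx$ and $\lesssim$ for relations that hold up to errors tending to zero.

In case (i), we pull all functions back by $\Psi$, replace the $p_i$ by preimages, and use straight segments. In case (ii), we use segments along which the $\tilde J_i$ are convex. In both cases, the $J_i$ are convex along segments up to an error $2\delta$. So are the positive functions

$$G_k=\tfrac19(J_{k+1}+2J_{k+2}).$$

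Write $G=(G_0,G_1,G_2)$ and let $e_0,e_1,e_2$ be the standard basis, so that $G(p_i)\approx e_i$. Call a point *central* if $G\approx0$ there. We record three facts.

*(F1) Every point of a segment between central points is central.* This follows from the positivity and approximate convexity of the $G_k$.

*(F2) The point $m_i$ at parameter $1/3$ on the segment from $p_i$ to $p_{i+1}$ is central.* On this segment, $G_{i+2}\approx0$. Hence $r\approx0$ and $G_j\approx u_j$ for all $j$. Moreover,

$$u_iu_{i+1}=\varepsilon\cdot\frac{\varepsilon}{u_{i+2}}\le\varepsilon^{3/4}r^{1/4}\approx0,$$

so $\min\{G_i,G_{i+1}\}\approx0$. At $m_i$, convexity gives

$$-2G_i+4G_{i+1}\approx J_i\lesssim\tfrac23(-2)+\tfrac13\cdot4=0,\qquad G_i-2G_{i+1}\approx J_{i+1}\lesssim\tfrac23\cdot1+\tfrac13(-2)=0 .$$

Therefore $G_i\approx2G_{i+1}$, and both tend to zero.

*(F3) At parameter $s$ on a segment from a central point to $p_i$, we have $G\approx se_i$, uniformly in $s$.* Convexity gives $G_j\approx0$ for $j\ne i$, and $G_i\lesssim s$. It also gives $-2G_i\approx J_i\lesssim-2s$.

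**Part III: proof of (i).** Here $m_i=(2p_i+p_{i+1})/3$. By (F1) and (F2), the points $m:=(2m_1+m_2)/3$ and $o:=(m_0+m_1+m_2)/3$ are central. However,

$$o=\tfrac13(p_0+p_1+p_2)=\tfrac34m+\tfrac14p_0 .$$

So (F3) gives $G_0(o)\approx1/4$, a contradiction.

**Part IV: proof of (ii).** Let $\ell_i:=\operatorname{dist}(p_i,p_{i+1})$, and rescale the distance so that $\ell_0+\ell_1+\ell_2=1$. We first show that the $m_i$ are close to each other in this distance.

Fix $i$, and let $n$ be the midpoint of the segment from $m_i$ to $m_{i+1}$. It is central by (F1). Join each of $m_i,n,m_{i+1}$ to each of $p_0,p_1,p_2$ by a segment. These nine segments have length at most $2$ and define a continuous map of $K_{3,3}$ into the plane.

By van Kampen's theorem, a segment from $y$ to $p_k$ meets a segment from $y'$ to $p_l$, where $k\ne l$ and $y,y'$ are different entries of the list $m_i,n,m_{i+1}$. Let $s,s'$ be the parameters of the meeting point. By (F3), $se_k\approx s'e_l$, so $s\approx0$ and $s'\approx0$. Consequently,

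$$\operatorname{dist}(m_i,m_{i+1})\le2\operatorname{dist}(y,y')\le4(s+s')\approx0 .$$

The triangle inequality now gives

$$\tfrac23\ell_i=\operatorname{dist}(m_i,p_{i+1})\lesssim\operatorname{dist}(m_{i+1},p_{i+1})=\tfrac13\ell_{i+1}.$$

Summing over $i$ yields $2/3\lesssim1/3$, a contradiction.

**Part V: proof of (iii).** Suppose that such a metric exists. By (ii), it suffices to show that any two points are joined by a shortest path, since that path is a geodesic.

Let $c$ bound $J_0$ at the two points. Let $\Theta$ be smooth and convex, zero on $(-\infty,c]$, with $\Theta'>0$ beyond $c$. The negative Riemannian gradient flow of the convex function $\Theta\circ J_0$ exists for all positive times by coercivity. It fixes the two points and does not increase lengths. It also carries any path into the compact set $\{J_0\le c+1\}$ in finite time, since $J_0$ has no critical value above $c$. A length-minimizing sequence of paths can thus be taken inside a compact set, and the Arzelà-Ascoli theorem gives a shortest path. □

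**Remark B.1** (Higher Dimensions)**.** *Introduce further variables $x'\in\mathbb R^{d-2}$ and add $\|x'\|^2$ to $r$. This adds $3\|x'\|^2$ to each $L_w$, which preserves the assumptions, and Parts II and III are unchanged. Hence statement (i) holds in every dimension $d\ge2$.*

**Proof of Corollary 4.1.** Fix $\varepsilon\le\delta$ and a closed disc $\mathcal V$ containing $P$ and the $p_i$ in its interior. Each $J_i$ in (2) is a linear combination of exponentials $e^{\langle a,x\rangle}$ with $a\in E$. Gaussian smoothing multiplies such a term by $e^{\sigma^2\|a\|^2/2}$. Dividing the coefficients by these factors gives costs whose expectations are exactly the $J_i$.

Clip these costs to $[-M,M]$, and call their expectations $J_i^M$. By dominated convergence, $J_i^M\to J_i$ in $C^2(\mathcal V)$. For large $M$, Theorem 3.2 therefore excludes hidden and metric convexity.

By (N) and compactness, there are balls of a fixed radius around the points $v(w)$, contained in $\mathcal V$, on which the $L_w$ are uniformly strongly convex. On the rest of $\mathcal V$, their gradient norms and optimality gaps are uniformly positive. Both properties persist for large $M$, and the minimizers stay inside the balls. Thus all $\sum_iw_iJ_i^M$ are PL on $\mathcal V$ with a common constant, which gives (1).

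A common affine rescaling brings the costs into $[0,1]$ and preserves these conclusions. Let $v^\circ$ minimize the sum of the three expected costs over $\mathcal V$, and let $b_1,b_2$ be the constraint values at $v^\circ$. Then $(v^\circ,(1,1))$ is a saddle point. The Lipschitz and variance bounds hold because the costs are bounded and the noise is Gaussian. □

### B.3 Connections and Sprays

**Proof of Theorem 3.3.** At a given point, write $g_i:=\nabla J_i$, $H_i:=\nabla^2J_i$ and $H_w:=\sum_iw_iH_i$. By (N),

$$w\in\Delta\ \text{ and }\ \textstyle\sum_iw_ig_i=0\quad\Longrightarrow\quad H_w\succ0.\tag{4}$$

**Part I: a spray.** Fix $v$ and a unit vector $\xi$. By the theorem of the alternative, the system $\langle g_i,a\rangle<\xi^\top H_i\xi$, $0\le i\le U$, has a solution $a$ unless some $w\in\Delta$ satisfies $\sum_iw_ig_i=0$ and $\xi^\top H_w\xi\le0$. This is excluded by (4).

The system is open in $(v,\xi)$, even in $\xi$, and convex in $a$. A partition of unity on $\mathcal V\times\mathbb{RP}^{d-1}$ gives a smooth solution $a(v,[\xi])$. Set $\Gamma(v,\xi):=\|\xi\|^2a(v,[\xi])$.

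**Part II: a connection for $U\le2$.** By repeating a cost, assume $U=2$. By a partition of unity, it suffices to find a suitable quadratic $\Gamma$ at each point.

If $0\notin\operatorname{conv}\{g_i\}$, choose $a$ with all $\langle g_i,a\rangle<0$, and take $\Gamma=M\|\xi\|^2a$ with $M$ large. Otherwise, the $g_i$ span a space of dimension at most two.

- *Dimension zero.* All $H_i\succ0$ by (4), so $\Gamma=0$ works.
- *Dimension one.* Write $g_i=s_ie$ with $\|e\|=1$, choosing the sign of $e$ so that at most one $s_i$ is negative. Take $\Gamma=-(\xi^\top B\xi)e$, so that the Hessians become $H_i+s_iB$. Those with $s_i=0$ are positive definite by (4). If no $s_i$ is negative, take $B=MI$ with $M$ large. If $s_j<0$, take $B=H_j/|s_j|-\eta I$. Then $H_j+s_jB=\eta|s_j|I$. For $s_i>0$, (4) gives $H_i+(s_i/|s_j|)H_j\succ0$, so a small $\eta>0$ works.
- *Dimension two.* The relation $\sum_iw_ig_i=0$ with $w\in\Delta$ is unique, and the linear map $a\mapsto(\langle g_i,a\rangle)_i$ has image $w^\perp$. The vector $(\xi^\top(H_i-H_w)\xi)_i$ lies in $w^\perp$. Applying a linear right inverse to it gives a quadratic $\Gamma$, for which all three Hessians equal $H_w\succ0$.

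**Part III: geodesics join any two points.** Let $\Gamma$ be either of these sprays. It is $C^1$ by homogeneity. Let $\Omega$ be the open set of initial data $(v,\xi)$ whose geodesic $\gamma$ exists on $[0,1]$. We claim that the $C^1$ map

$$\mathcal E:\Omega\to\mathcal V\times\mathcal V,\qquad\mathcal E(v,\xi):=(v,\gamma(1)),$$

is proper.

Fix a compact $K$, and consider a nonconstant geodesic with endpoints in $\widehat K$. By convexity, it stays in $\widehat K$. There, $\|\gamma''\|\le C\|\gamma'\|^2$, and $\phi:=J_0\circ\gamma$ satisfies $\phi''\ge c\|\gamma'\|^2$. The first bound gives $\|\gamma'(t)\|\ge(\|\xi\|^{-1}+Ct)^{-1}$. The second then gives

$$c\int_0^{1/2}\frac{t\,dt}{(\|\xi\|^{-1}+Ct)^2}\le\int_0^1\min\{t,1-t\}\,\phi''(t)\,dt=\phi(0)+\phi(1)-2\phi(1/2).$$

The right side is bounded, and the left side diverges as $\|\xi\|\to\infty$. So $\|\xi\|$ is bounded in terms of $K$.

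Applying this bound to the longer of the two subarcs starting at $\gamma(t)$, reversed if necessary, bounds $\|\gamma'(t)\|$ for all $t$. Thus $(\gamma,\gamma')$ stays in a fixed compact set, and limits of such geodesics exist on $[0,1]$. This proves properness.

Since $\mathcal V\times\mathcal V$ is connected, $\mathcal E$ has a Brouwer degree. Let $v^*$ be the minimizer of $J_0$. By convexity, any geodesic from $v^*$ to itself is constant, so $(v^*,0)$ is the only preimage of $(v^*,v^*)$. The differential there is $(a,b)\mapsto(a,a+b)$. Hence the degree is $1$, and $\mathcal E$ is onto. This proves (i) and (ii).

**Part IV: no connection for $U\ge3$.** It suffices to treat $U=3$. Let $e_1,e_2$ be the first two coordinate vectors of $\mathbb R^d$, and set

$$n_0=e_1,\quad n_1=e_2,\quad n_2=\frac{e_1+e_2}{\sqrt2},\quad n_3=\frac{e_1-e_2}{\sqrt2},\qquad s_0=s_1=1,\quad s_2=s_3=-1 .$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $[-1/4,1/4]$. For small $\eta>0$, define

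$$J_i(v):=\tfrac12\|v-s_ie_1\|^2+\tfrac{11}{10}\,\eta^2\chi(v_1)\cos\big(\langle n_i,v\rangle/\eta\big).$$

These functions are coercive and have bounded Hessians. With $\bar s:=\sum_iw_is_i$ and $N_w:=\sum_iw_in_in_i^\top$, we have, uniformly in $v$ and $w$,

$$\nabla L_w=v-\bar se_1+O(\eta),\qquad\nabla^2L_w\succeq I-\tfrac{11}{10}N_w-O(\eta)I .$$

At a critical point with $|v_1|>1/4$, the Hessian is $I$. At any other critical point, $|\bar s|\le1/2$ for small $\eta$, and so

$$\lambda_{\max}(N_w)=\tfrac12+\tfrac12\sqrt{(w_0-w_1)^2+(w_2-w_3)^2}\le\tfrac12+\tfrac12\sqrt{\tfrac{1+\bar s^2}2}<\tfrac9{10}.$$

The Hessian there is at least $(1/100-O(\eta))I$. Lemmas B.2 and B.1 now give both assumptions. A single PL constant works on $\mathbb R^d$, because outside a large ball $\|\nabla L_w\|\ge\|v\|/2$ and the gap is at most $\|v\|^2$.

At the origin, $g_i=-s_ie_1$ and $H_i=I-\frac{11}{10}n_in_i^\top$. For any affine connection, $\langle e_1,\Gamma(0,\xi)\rangle=\xi^\top B\xi$ for some matrix $B$. Both $\{n_0,n_1\}$ and $\{n_2,n_3\}$ are orthonormal bases of the same plane, so $\sum_is_in_i^\top Bn_i=0$. Therefore

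$$\sum_{i=0}^3\operatorname{Hess}^\Gamma J_i(0,n_i)=4\Big(1-\frac{11}{10}\Big)+\sum_{i=0}^3s_in_i^\top Bn_i=-\frac25 .$$

Whatever the connection, some $J_i$ is strictly concave near the origin along one of its geodesics. This proves (iii). □
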